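\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\real}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{\bf A Kraft Inequality for Sparse Regression\\ and the Value of a Taxonomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Variable selection methods for microbiome data use a taxonomy, possibly with overlapping groups, to make up for a small sample. We ask how much such prior structure can achieve. For linear regression with an orthogonal or a standard Gaussian design, we show that the risk of every estimator, maximized over coordinatewise attenuations of the signal, is at least the index of resolvability of some code on subsets of the variables. Conversely, subset selection attains the index of every code. Both statements hold with leading constant arbitrarily close to one and an additive error proportional to the effective number of nonzero coefficients. For the Gaussian design this number must be a small fraction of the sample size $n$. It follows that if the support lies in an arbitrary family of $e^H$ sets of size at most $s=o(H)$, the minimax squared error is $(2+o(1))\sigma^2H/n$ for the orthogonal design, and $\sigma^2(e^{(2+o(1))H/n}-1)$ for the Gaussian design with $s=o(n)$. The first formula extends to the prediction error of correlated fixed designs under a sparse eigenvalue condition. There is an analogue for logistic regression with standard Gaussian covariates and a coefficient vector of bounded norm. We make no general claim of computational efficiency.
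\end{abstract}

\section{Introduction}

A microbiome study may record thousands of OTUs (operational taxonomic units) on a few dozen patients. Rush, Lee, Mio and Kim \cite{rush} proposed to compensate by building the tree of life into the penalty. Their $\Phi$-LASSO accepts any number of taxon levels, and the levels need not be nested, so that lateral gene transfer and metabolic pathways can be represented. Their oracle property, however, requires $p^5=o(n)$, and its rate does not involve the taxonomy. The question behind the method is thus left open. By how much can a taxonomy reduce the error of estimation, and what is the best way to use it?

The relevant theory falls into two parts. The first covers any structure but gives upper bounds only. One assigns code lengths to the candidate supports, and bounds the risk of a selection or mixture rule by the best compromise between bias and code length \cite{barroncover,birge,leung,huang}. Lower bounds up to constant factors are known for particular structures \cite{barik,cai}, and implicitly through local entropy \cite{yangbarron,prasadan}. The second part gives exact constants but relies on symmetry. Its central result is the minimax risk $(2+o(1))\sigma^2s\log(p/s)/n$ for $s$-sparse vectors \cite{djhs}, with extensions to $l_q$ balls \cite{dj,abdj} and to Gaussian designs \cite{su}. When $s\log(p/s)$ exceeds $n$, the risk is known to grow exponentially, with unspecified constants in the exponent \cite{verzelen}. A real taxonomy is unbalanced and has cycles, so it offers no symmetry to rely on.

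In this paper we join the two parts, by proving a converse to the code length bounds that has the exact constant. In its simplest form it reads as follows. Observe $Z\sim N(\beta,I_p)$, take any estimator, and let $\mathcal R(S)$ be its largest mean squared error over vectors supported in $S$. Then, for small $\eps>0$ and an absolute constant $C$,
\begin{equation}\label{eq:kraft}
\sum_{S\neq\emptyset}\exp\Big\{-(1+C\eps)\frac{\mathcal R(S)}2-\frac{C|S|}{\eps^2}\Big\}\le1 .
\end{equation}
Risks thus obey Kraft's inequality, as the lengths of a prefix code do. The full statement also accounts for the sizes of the coefficients, and it holds for the standard Gaussian design with arbitrary $p$ when the effective sparsity is a small fraction of $n$. It has two consequences for these designs, each up to an error of the order of the effective sparsity. First, every estimator is matched to first order by subset selection with a code length penalty. Second, the minimax risk is determined to first order for every class that is closed under attenuation of the coefficients. For a family $\cF$ of supports of size $o(\log|\cF|)$, the answer depends on $\cF$ only through $\log|\cF|$.

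The paper is arranged as follows. Section \ref{sec:primer} recalls taxonomies and codes. Section \ref{sec:model} sets out the models and the selection rule. Section \ref{sec:app} applies the results to nested and overlapping taxonomies. Section \ref{sec:theory} states the theorems, including minimax formulas for correlated designs and binary responses under further conditions. The proofs are in Appendix \ref{app}.

\section{A primer on taxonomies and codes}\label{sec:primer}

Index the OTUs by $\{1,\dots,p\}$. As in \cite{rush}, a {\bf taxon level} is a partition of the indices into {\bf taxa}, and a {\bf taxonomy} is a list of $T+1$ levels, the last consisting of singletons. It is nested if each level refines the one before.

A taxonomy expresses the belief that the active OTUs occupy few taxa. Let $k_t(S)$ be the number of taxa of level $t$ that meet $S$. For a budget $k=(k_1,\dots,k_{T+1})$, put
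\[
\cF_k=\{S:\ k_t(S)\le k_t\ \text{ for } t=1,\dots,T+1\},\qquad s=k_{T+1}.
\]
The $\Phi$-LASSO expresses the same belief through a penalty. It writes $\beta_j$ as a product of one factor for each taxon containing $j$, and penalizes the smallest possible sum of the absolute values of all factors. A third way to express it is to describe the plausible supports briefly.

\begin{definition}
A {\bf code} is a function $L$ from the subsets of $\{1,\dots,p\}$ to $[0,\infty]$ such that $\sum_Ae^{-L(A)}\le1$.
\end{definition}

Every taxonomy, nested or not, gives the code
\begin{equation}\label{eq:taxcode}
L(A)=\log|\cF_{k(A)}|+\sum_{t=1}^{T+1}\log\{(k_t(A)+1)(k_t(A)+2)\},
\end{equation}
where $k(A)=(k_1(A),\dots,k_{T+1}(A))$. If $L_1,\dots,L_G$ are codes, so is $\min_gL_g+\log G$.

\section{Linear models and selection by code length}\label{sec:model}

Consider $Y=X\beta+\sigma\xi$, where $\beta\in\real^p$, $\sigma>0$, and $\xi\sim N(0,I_n)$ is independent of $X$. The main theorems concern two designs.
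\begin{itemize}
\item[(O)] The design is orthogonal, $X^\top X=nI_p$, so that the data reduce to $Z\sim N(\beta,\sigma^2I_p/n)$. We take the latter as the definition, and allow any $n$ and $p$.
\item[(G)] The entries of $X$ are independent $N(0,1)$ variables, with any $n$ and $p$.
\end{itemize}
Write $\|\cdot\|$ for the Euclidean norm, $\wedge$ for the minimum, and $\beta_A$ for $\beta$ with the entries outside $A$ set to zero. Estimators may be randomized. We measure a squared error $v$ on the scale
\[
J(v)=\frac{nv}{2\sigma^2}\quad\text{under (O)},\qquad J(v)=\frac n2\log\Big(1+\frac v{\sigma^2}\Big)\quad\text{under (G)}.
\]
Under (G), $\sigma^2+\E\|\hat\beta-\beta\|^2$ is the MSPE (mean squared prediction error) on a new observation.

\subsection{Risk and resolvability}

\begin{definition}
Call $x$ an {\bf attenuation} of $\beta$, and write $x\preceq\beta$, if $x_j=t_j\beta_j$ with $0\le t_j\le1$ for all $j$. A set is {\bf solid} if it contains all attenuations of its members. The {\bf guaranteed risk} of an estimator at $\beta$ is
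\[
r(\hat\beta,\beta)=J\Big(\sup_{x\preceq\beta}\E_x\|\hat\beta-x\|^2\Big).
\]
\end{definition}

For any family $\cF$, the set $\Theta_\cF$ of vectors supported in some member of $\cF$ is solid. So are weighted $l_q$ balls, mixed norm balls, the sublevel sets of the $\Phi$-LASSO penalty, and all their unions and intersections. On a solid set, guaranteed risk and ordinary risk have the same supremum on the scale $J$.

The coefficients above the noise level and the {\bf effective sparsity} are
\[
S(\beta)=\{j:n\beta_j^2>\sigma^2\},\qquad d(\beta)=1+\sum_j\Big(\frac{n\beta_j^2}{\sigma^2}\wedge1\Big).
\]
An $s$-sparse vector has $d(\beta)\le s+1$. Following \cite{barroncover}, the {\bf index of resolvability} of $\beta$ under a code $L$ is
\[
R_L(\beta)=\min_{A\subseteq S(\beta)}\big\{J(\|\beta_{A^c}\|^2)+L(A)\big\}.
\]

\subsection{Selection algorithm}

Fix a code $L$ and $0<\eps\le1/100$. The estimator $\hat\beta_L$ selects on most of the data and refits on the rest.

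Under (G), set aside $q=\lceil\eps n\rceil$ rows. Let $\RSS(B)$ be the residual sum of squares of the model $B$ on the other rows. Choose $\hat S$ to minimize
\[
\frac{(1-3\eps)n}2\log\RSS(B)+L(B)+\frac{2|B|}\eps\qquad\text{over }|B|\le\eps^2n .
\]
Return the least squares fit of the model $\hat S$ on the $q$ reserved rows. This does not use $\sigma$.

Under (O), draw $g\sim N(0,\sigma^2I_p/n)$ independently of $Z$, and form
\begin{equation}\label{eq:split}
Z^{(1)}=Z+\sqrt{\eps/(1-\eps)}\,g,\qquad Z^{(2)}=Z-\sqrt{(1-\eps)/\eps}\,g .
\end{equation}
These are independent, with variances inflated by $1/(1-\eps)$ and $1/\eps$. Choose $\hat S$ to minimize
\[
\frac{(1-\eps)^2n}{2\sigma^2}\|Z^{(1)}_{B^c}\|^2+L(B)+\frac{2|B|}\eps ,
\]
and return $Z^{(2)}_{\hat S}$.

\section{Application to taxonomies}\label{sec:app}

Fix $T$, let $H=\log|\cF_k|$, and suppose that $s=o(H)$. By Corollary \ref{cor:family} below, the minimax MSPE over $\Theta_{\cF_k}$ under (G) is
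\[
\sigma^2\exp\{(2+o(1))H/n\},
\]
provided that $s=o(n)$. For fixed $\delta>0$, an MSPE of $(1+\delta)\sigma^2$ therefore takes $(2+o(1))H/\log(1+\delta)$ patients. Compared with plain sparsity, the taxonomy multiplies the required sample size by $(1+o(1))H/\log\binom ps$. Its shape, its balance and its cycles matter only through this count.

Two counts illustrate this. Suppose that the taxonomy is nested, and that each taxon of level $t-1$ splits into $b_t$ taxa, level $0$ being a single root. If $k_0=1$ and $k_{t-1}\le k_t\le b_tk_{t-1}$, then
\begin{equation}\label{eq:nested}
H=\sum_{t=1}^{T+1}k_t\log\frac{b_tk_{t-1}}{k_t}+O(s).
\end{equation}
Suppose instead that $m$ genera are crossed with $m$ functional classes, with one OTU in each cell. If $k_1=k_2=h\le m$ and $h\le s\le h^2$, then
\begin{equation}\label{eq:crossed}
H=2h\log\frac mh+s\log\frac{h^2}s+O(s).
\end{equation}

The budget need not be known. The code (\ref{eq:taxcode}) has $R_L\le H+O(s)$ on every $\Theta_{\cF_k}$. By Theorem \ref{thm:upper}, one estimator is then minimax for all budgets in the above range, within a factor $1+O(\eps)+o(1)$ on the scale $J$. Nor need the taxonomy be right. Hedging between a fixed number of taxonomies and plain sparsity adds only a constant to the code length.

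For a nested taxonomy under (O), this estimator takes $p^{O(T+1)}$ arithmetic operations. The usual knapsack recursion from the leaves to the root gives, for each value of $k(B)$, both the number of sets $B$ and the largest $\|Z^{(1)}_B\|^2$. We claim no efficient algorithm in the other cases.

\section{Theoretical Results}\label{sec:theory}

Throughout, $0<\eps\le1/100$, and $C$ is an absolute constant that may change from line to line. Call $\beta$ {\bf $\eps$-regular} if the design is (O), or if the design is (G) and $d(\beta)\le\eps^2n$. Limits are taken along arbitrary sequences of problems.

\begin{theorem}[Every estimator defines a code]\label{thm:lower}
Under {\rm(O)} or {\rm(G)}, for every estimator $\hat\beta$ there is a code $L$ such that, for all $\eps$-regular $\beta$,
\[
R_L(\beta)\le(1+C\eps)\,r(\hat\beta,\beta)+Cd(\beta)/\eps^2 .
\]
\end{theorem}

If $\beta$ is constant on $S$ and zero elsewhere, then $R_L(\beta)\to L(S)$ as the constant tends to infinity. This gives (\ref{eq:kraft}).

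\begin{theorem}[Every code defines an estimator]\label{thm:upper}
Under {\rm(O)} or {\rm(G)}, for every code $L$ and all $\eps$-regular $\beta$,
\[
r(\hat\beta_L,\beta)\le(1+C\eps)R_L(\beta)+Cd(\beta)/\eps .
\]
\end{theorem}

Combining the two gives an approximate complete class theorem.

\begin{corollary}\label{cor:complete}
Under {\rm(O)} or {\rm(G)}, for every estimator $\hat\beta$ there is a code $L$ such that, for all $\eps$-regular $\beta$,
\[
r(\hat\beta_L,\beta)\le(1+C\eps)\,r(\hat\beta,\beta)+Cd(\beta)/\eps^2 .
\]
\end{corollary}

This applies, for example, to the $\Phi$-LASSO with any taxonomy, any choice of local optimum and any method of tuning.

For $\Theta\subseteq\real^p$, define
\[
\cM(\Theta)=\inf_{\hat\beta}\sup_{\beta\in\Theta}\E_\beta\|\hat\beta-\beta\|^2,\qquad R(\Theta)=\inf_L\sup_{\beta\in\Theta}R_L(\beta),\qquad d(\Theta)=\sup_{\beta\in\Theta}d(\beta).
\]

\begin{corollary}[Solid classes]\label{cor:solid}
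Let $\Theta$ be solid, with $R(\Theta)<\infty$ and $d(\Theta)=o(R(\Theta))$. Under {\rm(O)}, and under {\rm(G)} if also $d(\Theta)=o(n)$,
\[
J(\cM(\Theta))=(1+o(1))R(\Theta).
\]
\end{corollary}

In the rest of the section, $\cF$ is any family of at least two sets of size at most $s$, and $H=\log|\cF|$.

\begin{corollary}[Families of supports]\label{cor:family}
If $s=o(H)$, then
\[
\cM(\Theta_\cF)=\begin{cases}(2+o(1))\,\sigma^2H/n&\text{under {\rm(O)}},\\[2pt] \sigma^2\big(e^{(2+o(1))H/n}-1\big)&\text{under {\rm(G)}, if also } s=o(n).\end{cases}
\]
\end{corollary}

Some comparison of $s$ with $H$ is needed, since under (O) a single known support of size $s$ already has risk $s\sigma^2/n$.

\begin{remark}\rm
The proof of Theorem \ref{thm:lower} hides a signal by giving each coordinate an energy matched to its conditional code length. The amplitudes are thus unequal and depend on the support, and this replaces symmetry. That a sufficiently spread signal is entirely hidden below the information threshold is the all-or-nothing phenomenon of \cite{reeves,nilesweed,luneau}. Our overlap bound is close to the planting proof of the spread lemma in \cite{mossel}, and the allocation of energy adapts the greedy algorithm of \cite{edmonds}. A related fact, that the largest weight of a member of $\cF$ under random weights with exponential tails is governed by $\log|\cF|$, is in \cite{barvinok}. For exact identification of a mean from a given finite list, see \cite{krish}.
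\end{remark}

\subsection{Correlated covariates and binary responses}

Related OTUs are correlated. For families of supports, the constant $2$ survives a good deal of correlation. Let $X$ be any fixed $n\times p$ matrix, let $\sigma$ be known, and put
\[
\cM_X=\inf_{\hat\beta}\sup_{\beta\in\Theta_\cF}\frac1n\E\|X\hat\beta-X\beta\|^2,\qquad
\kappa_m=\frac{\max\{\|Xv\|^2:\|v\|=1,\ |\supp v|\le m\}}{\min\{\|Xv\|^2:\|v\|=1,\ v\in\Theta_\cF\}} ,
\]
with $\kappa_m=\infty$ if the denominator is zero. Note that $\kappa_m\ge1$.

\begin{theorem}[Correlated designs]\label{thm:corr}
For every $X$, we have $n\cM_X/\sigma^2\le(\sqrt{2H}+\sqrt s)^2$. For every integer $m$ with $4\kappa_ms<m\le p$,
\[
\frac{n\cM_X}{\sigma^2}\ge2(1-\eps)\Big(1-\frac{4\kappa_ms}m\Big)\Big(H-\frac{3s}\eps\log\frac ms\Big).
\]
Hence $\cM_X=(2+o(1))\sigma^2H/n$ whenever some $m\le p$ has $\kappa_ms=o(m)$ and $s\log(m/s)=o(H)$. This holds in particular if $X^\top X$ has condition number $\kappa$ and $s\log(2\kappa)=o(H)$.
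\end{theorem}

The clinical response in \cite{rush} is binary. Let the rows $X_i$ be independent $N(0,I_p)$ vectors, and let $\PP(Y_i=1\mid X_i)=\pi(X_i\cdot\beta)$, where $\pi(u)=1/(1+e^{-u})$. A prediction rule is any estimate of this conditional probability, not necessarily logistic. Its risk is its expected excess logarithmic loss on a new observation. Let $\iota(\rho)$ be the mutual information between $X_1$ and $Y_1$ when $\|\beta\|^2=\rho$. It is continuous and increasing, with $\iota(0)=0$.

\begin{theorem}[Logistic regression]\label{thm:logit}
Fix $\rho_0>0$ and suppose that $s=o(H\wedge n)$. With standard Gaussian covariates, the minimax risk of prediction rules over $\{\beta\in\Theta_\cF:\|\beta\|^2\le\rho_0\}$ is
\[
(1+o(1))\{(H/n)\wedge\iota(\rho_0)\}.
\]
\end{theorem}

We do not prove Corollary \ref{cor:complete} for correlated designs or for logistic regression.

\appendix
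\section{Appendix: Proofs}\label{app}

For a vector $c$, write $c(B)=\sum_{j\in B}c_j$. For a probability $\mu$ on the $k$-subsets of $\{1,\dots,p\}$, put
\[
F(B)=F_\mu(B)=-\log\mu\{S:B\subseteq S\}.
\]
Given an integer $K\ge1$, call an ordering of a set {\it admissible} if it is a concatenation of at most $K$ increasing runs. We begin with three lemmas.

\begin{lemma}[Chain costs]\label{lem:chain}
There is a function $\Delta\ge0$ on the support of $\mu$, with $\E_\mu\Delta\le2k\log(2K)$, having the following property. For every $S$ in that support and every admissible ordering of $S$, there is $c\in[0,\infty)^S$ such that
\begin{itemize}
\item[\rm(i)] $c(A)\ge F(A)$ for every initial segment $A$ of the ordering;
\item[\rm(ii)] $c(B)\le F(B)+\Delta(S)$ for every $B\subseteq S$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.} Draw $S$ from $\mu$, and then a uniformly random admissible ordering $\mathbf j=(j_1,\dots,j_k)$ of $S$. Let $\nu$ be the law of $\mathbf j$. A set has at most $K^k$ admissible orderings, so $\nu(\mathbf j)\ge K^{-k}\mu(S)$. Put
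\[
c_{j_i}=-\log\nu(j_i\mid j_1,\dots,j_{i-1}).
\]
For an initial segment $A$, the number $e^{-c(A)}$ is the probability of beginning with that segment. This event implies $A\subseteq S$, which gives (i).

Let $\Delta(S)$ be the maximum of $c(B)-F(B)$ over all admissible orderings and all $B\subseteq S$. Then (ii) holds, and $B=\emptyset$ shows that $\Delta\ge0$. For $I\subseteq\{1,\dots,k\}$ and $B=\{j_i:i\in I\}$,
\[
\nu(\mathbf j)e^{c(B)-F(B)}=\sum_{\tilde S\supseteq B}\mu(\tilde S)\prod_{i\notin I}\nu(j_i\mid j_1,\dots,j_{i-1}).
\]
We sum this over $I$ and over $\mathbf j$ in the support of $\nu$. Fix $I$ and $\tilde S$. The subsequence $(j_i)_{i\in I}$ is an admissible ordering of a subset of $\tilde S$, so it takes at most $(K+1)^k$ values. For each value, summing the product over the other entries, from last to first, gives at most $1$. The total is therefore at most $2^k(K+1)^k$. Hence $\E_\mu e^\Delta\le\{2K(K+1)\}^k\le(2K)^{2k}$, and Jensen's inequality finishes the proof. $\Box$

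\begin{lemma}[Allocation of energy]\label{lem:alloc}
Let $K\ge2$, let $S$ be in the support of $\mu$, and let $b\in[0,\infty)^S$. Let $\phi$ be concave and nondecreasing on $[0,\infty)$, with $\phi(0)=0$. There is $z$ with $0\le z\le b$ such that $z(B)\le\phi(F(B)+\Delta(S))$ for all $B\subseteq S$, and
\[
z(S)\ge\Big(1-\frac1K\Big)\min_{A\subseteq S}\{\phi(F(A))+b(S\setminus A)\}.
\]
\end{lemma}

\noindent{\bf Proof.} Let $P$ be the polytope of $y\in[0,\infty)^S$ with $y(B)\le\phi(F(B)+\Delta(S))$ for all $B\subseteq S$. We take $z=y\wedge b$ for the best $y\in P$. By the minimax theorem,
\[
\max_{y\in P}\sum_j(y_j\wedge b_j)=\min_{w\in[0,1]^S}\max_{y\in P}\{w\cdot y+(1-w)\cdot b\}.
\]
Fix $w$, and let $A_l=\{j:w_j\ge l/K\}$ for $1\le l<K$. List $A_{K-1}$, $A_{K-2}\setminus A_{K-1},\dots,S\setminus A_1$ in turn, each in increasing order. This ordering is admissible, and every $A_l$ is an initial segment. Take $c$ from Lemma \ref{lem:chain}, and put
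\[
y_{j_i}=\phi(c_{j_1}+\dots+c_{j_i})-\phi(c_{j_1}+\dots+c_{j_{i-1}}).
\]
By concavity, deleting the earlier terms outside $B$ can only increase an increment. So $y(B)\le\phi(c(B))$, and $y\in P$ by (ii). By (i), $y(A_l)\ge\phi(F(A_l))$. Finally, $w\ge K^{-1}\sum_l1_{A_l}$ and $1-w\ge K^{-1}\sum_l1_{S\setminus A_l}$. Therefore
\[
w\cdot y+(1-w)\cdot b\ge\frac1K\sum_{l=1}^{K-1}\{\phi(F(A_l))+b(S\setminus A_l)\}.\qquad\Box
\]

For the third lemma, let the data be $(Z_0,Z_1,\dots,Z_p)$, with components that are independent under a law $Q$. Let $\omega$ range over a finite set with prior weights $\lambda_\omega>0$. Each $\omega$ has a $k$-set $S_\omega$ and a law $P_\omega$ for the data. Assume that $\Lambda_\omega=dP_\omega/dQ$ is positive and depends only on $Z_0$ and $(Z_j)_{j\in S_\omega}$. Let $\mu$ be the law of $S_\omega$, and put
\[
\Lambda_{\omega,B}=\E_Q[\Lambda_\omega\mid Z_0,(Z_j)_{j\in B}].
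\]

\begin{lemma}[Small overlap]\label{lem:overlap}
Suppose that for all $\omega$ and all $B\subseteq S_\omega$,
\begin{equation}\label{eq:renyi}
\log\E_\omega\Lambda_{\omega,B}^\eps\le\eps(1-\eps)\{F(B)+\Delta(S_\omega)\}.
\end{equation}
Draw $\omega$ from the prior, the data from $P_\omega$, and $\tilde\omega$ from the posterior. Then $B^*=S_\omega\cap S_{\tilde\omega}$ satisfies
\[
\E\{F(B^*)+\Delta(S_\omega)\}\le2k/\eps^2+\E_\mu\Delta/\eps .
\]
\end{lemma}

\noindent{\bf Proof.} Let $\bar\Lambda=\sum_\omega\lambda_\omega\Lambda_\omega$. The joint law of $\omega$, $\tilde\omega$ and the data is $\lambda_\omega\lambda_{\tilde\omega}\Lambda_\omega\Lambda_{\tilde\omega}\bar\Lambda^{-1}dQ$, which is symmetric in $\omega$ and $\tilde\omega$. For a fixed pair, independence under $Q$ gives
\[
\E_Q[\Lambda_{\tilde\omega}\mid Z_0,(Z_j)_{j\in S_\omega}]=\Lambda_{\tilde\omega,B^*},
\]
so that $\E_Q[\Lambda_\omega\Lambda_{\tilde\omega}/\Lambda_{\tilde\omega,B^*}]=1$. Hence
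\[
\E\frac{\bar\Lambda e^{F(B^*)}}{\Lambda_{\tilde\omega,B^*}}=\sum_\omega\lambda_\omega\sum_{B\subseteq S_\omega}\frac{\mu\{S:S\cap S_\omega=B\}}{\mu\{S:B\subseteq S\}}\le2^k .
\]
Now $\E\log\bar\Lambda\ge0$, since it is a relative entropy. Jensen's inequality and symmetry give
\[
\E F(B^*)\le k\log2+\E\log\Lambda_{\omega,B^*}.
\]
By (\ref{eq:renyi}) and Jensen's inequality again, bounding a maximum of exponentials by their sum,
\[
\E\max_{B\subseteq S_\omega}\big[\log\Lambda_{\omega,B}-(1-\eps)\{F(B)+\Delta(S_\omega)\}\big]\le\frac{k\log2}\eps .
\]
Together these give $\eps\,\E\{F(B^*)+\Delta(S_\omega)\}\le\E_\mu\Delta+2k/\eps$. $\Box$

\subsection{Proof of Theorem \ref{thm:lower}}

Take $\sigma=1$. Let $1\le k\le p$, with $k\le\eps^2n$ under (G).

\begin{lemma}\label{lem:level}
Let $\beta^\omega$ be finitely many vectors whose supports $S_\omega$ have size $k$. Give them positive prior weights, and let $\mu$ be the law of $S_\omega$. Suppose that $\tau>0$ and
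\begin{equation}\label{eq:hyp}
J(\|\beta^\omega_{A^c}\|^2)+F_\mu(A)\ge\tau\qquad\text{for all }\omega\text{ and }A\subseteq S_\omega .
\end{equation}
Then every estimator has $\max_\omega r(\hat\beta,\beta^\omega)\ge(1-7\eps)\tau-4k/\eps^2$.
\end{lemma}

\noindent{\bf Proof.} Let $\theta=(1-\eps)/(1+\eps)$, and define $\rho>0$ by $(1+\eps)J(\rho)=\theta\tau$. The function $\Psi(v)=J(\rho)-J(\rho-v)$ is convex and increasing on $[0,\rho]$. Put
\begin{align*}
\phi(u)&=2\theta u/n,&K&=1+\lceil1/\eps\rceil&&\text{under (O)},\\
\phi(u)&=(1+\rho)(1-e^{-2\theta u/n}),&K&=1+\lceil(1+\rho)/\eps\rceil&&\text{under (G)}.
\end{align*}
In both cases, $v\le\phi(u)$ is equivalent to $\Psi(v)\le\theta u$.

{\it Step 1: attenuating the signals.} Fix $\omega$ and $A\subseteq S_\omega$, and let $v=\|\beta^\omega_{A^c}\|^2$. By (\ref{eq:hyp}), $J(v)+\theta F(A)\ge(1+\eps)J(\rho)$. Under (O) this says that $\phi(F(A))+v\ge(1+\eps)\rho$. Under (G) it says that $e^{-2\theta F(A)/n}\le(1+v)(1+\rho)^{-1-\eps}$, so
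\[
\phi(F(A))+v\ge\rho+(1+v)\{1-(1+\rho)^{-\eps}\}\ge\rho+\frac{\eps\rho}{1+\rho}.
\]
In both cases $\phi(F(A))+v\ge\rho K/(K-1)$. Lemma \ref{lem:alloc}, with $b_j=(\beta^\omega_j)^2$, gives $z$ with $z(S_\omega)\ge\rho$. Scale $z$ down to have total $\rho$, and take square roots with the signs of $\beta^\omega$. This gives $x^\omega\preceq\beta^\omega$ with
\begin{equation}\label{eq:spread}
\|x^\omega\|^2=\rho,\qquad\Psi(\|x^\omega_B\|^2)\le\theta\{F(B)+\Delta(S_\omega)\}\quad\text{for all }B\subseteq S_\omega .
\end{equation}
Let $P_\omega$ be the law of the data when the parameter is $x^\omega$.

{\it Step 2: the moment condition.} We claim that, for a suitable $Q$,
\begin{equation}\label{eq:mom}
\log\E_\omega\Lambda^\eps_{\omega,B}\le\eps(1+\eps)\Psi(\|x^\omega_B\|^2).
\end{equation}
Under (O), let $Z_0$ be constant and $Q=N(0,I_p/n)$. Then $\log\Lambda_{\omega,B}=nZ\cdot x^\omega_B-n\|x^\omega_B\|^2/2$, and (\ref{eq:mom}) holds with equality.

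Under (G), let $Z_0=Y$ and let $Z_j$ be column $j$ of $X$. Under $Q$, let $Y\sim N(0,(1+\rho)I_n)$ be independent of $X$. Put $a=\|x^\omega_B\|^2/(1+\rho)$, so that $\Psi(\|x^\omega_B\|^2)=-\frac n2\log(1-a)$. Then
\[
\log\Lambda_{\omega,B}=\Psi(\|x^\omega_B\|^2)+\frac12\sum_{i=1}^n(V_i^2-W_i^2),
\]
where $V_i$ and $W_i$ are $Y_i$ and $Y_i-X_i\cdot x^\omega_B$, standardized under $P_\omega$. Their correlation is $\sqrt{1-a}$, so the quadratic form $V_i^2-W_i^2$ has eigenvalues $\pm\sqrt a$. Hence
\[
\E_\omega e^{\eps(V_i^2-W_i^2)/2}=(1-\eps^2a)^{-1/2}\le(1-a)^{-\eps^2/2},
\]
which gives (\ref{eq:mom}). Together, (\ref{eq:spread}) and (\ref{eq:mom}) give (\ref{eq:renyi}).

{\it Step 3: the Bayes risk.} Under (G), Lemma \ref{lem:chain} and $k\le\eps^2n$ give
\[
\E_\mu\Delta\le2k\log(6/\eps)+4kJ(\rho)/n\le2k/\eps+4\eps^2J(\rho).
\]
Under (O) the last term is not needed. By convexity, (\ref{eq:spread}) and Lemma \ref{lem:overlap},
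\[
\Psi(\E\|x^\omega_{B^*}\|^2)\le4k/\eps^2+4\eps J(\rho).
\]
The Bayes risk for estimating $x^\omega$ is $\rho-\E(x^\omega\cdot x^{\tilde\omega})$. Only coordinates in $B^*$ contribute to the inner product, so by symmetry the Bayes risk is at least $\rho-\E\|x^\omega_{B^*}\|^2$. Applying $J$, we obtain
\[
\max_\omega r(\hat\beta,\beta^\omega)\ge(1-4\eps)J(\rho)-4k/\eps^2 .
\]
The lemma follows, since $J(\rho)\ge(1-3\eps)\tau$. $\Box$

\bigskip

We now build the code. Fix $\hat\beta$. For an integer $m\ge1$, let $\Theta_{k,m}$ be the set of $\beta$ with exactly $k$ nonzero entries and $r(\hat\beta,\beta)<m$. Put $\tau=(m+4k/\eps^2)/(1-7\eps)$. For $\beta\in\Theta_{k,m}$, let $G_\beta$ be the set of probabilities $\mu$ on $k$-sets such that
\[
\min_{A\subseteq\supp\beta}\{J(\|\beta_{A^c}\|^2)+F_\mu(A)\}\le\tau .
\]
This set is closed, since each $A$ contributes a closed half-space.

Take $\beta^1,\dots,\beta^N\in\Theta_{k,m}$. For a probability vector $\lambda$, let $\mu_\lambda$ be the law of $\supp\beta^i$ when $i$ is drawn from $\lambda$. By Lemma \ref{lem:level}, $\mu_\lambda\in G_{\beta^i}$ for some $i$ with $\lambda_i>0$, since otherwise some $r(\hat\beta,\beta^i)$ would be at least $m$. The Knaster--Kuratowski--Mazurkiewicz lemma \cite{kkm} states that closed subsets $E_1,\dots,E_N$ of the simplex have a common point if every $\lambda$ lies in some $E_i$ with $\lambda_i>0$. Taking $E_i=\{\lambda:\mu_\lambda\in G_{\beta^i}\}$, we find that the sets $G_{\beta^i}$ intersect. By compactness, some $\mu_{k,m}$ lies in $G_\beta$ for all $\beta\in\Theta_{k,m}$. If $\Theta_{k,m}$ is empty, choose $\mu_{k,m}$ arbitrarily. Define
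\[
e^{-L(A)}=\frac12\,1\{A=\emptyset\}+\frac12\sum_{k,m}\frac{4^{-k}}{m(m+1)}\,\mu_{k,m}\{S:A\subseteq S\}.
\]
This is a code, because a $k$-set has $2^k$ subsets.

Let $\beta$ be $\eps$-regular, with $r=r(\hat\beta,\beta)<\infty$ and $d=d(\beta)$. If $S(\beta)$ is empty, then $R_L(\beta)\le d/2+\log2$. Otherwise $\beta_{S(\beta)}\in\Theta_{k,m}$, where $k=|S(\beta)|\le d$ and $m=\lfloor r\rfloor+1$. Restoring the coordinates outside $S(\beta)$ raises $J$ by at most $d/2$. Therefore
\[
R_L(\beta)\le\frac{m+4k/\eps^2}{1-7\eps}+\frac d2+k\log4+\log\{2m(m+1)\}\le(1+C\eps)r+\frac{Cd}{\eps^2}.\qquad\Box
\]

\subsection{Proof of Theorem \ref{thm:upper}}

Let $S=S(\beta)$ and $d=d(\beta)$, and let the true parameter be $x\preceq\beta$. Then $|S|+n\|x_{S^c}\|^2/\sigma^2\le d$. Fix $A\subseteq S$ with $L(A)<\infty$. Write $D_B=\|x_{B^c}\|^2$ and $\hat I=\hat S\cap S$, so that $D_{\hat S}\le D_{\hat I}$ and $D_A\le\|\beta_{A^c}\|^2$. A $\chi^2$ variable $U$ with $|B|$ degrees of freedom and noncentrality $\delta$ satisfies
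\begin{equation}\label{eq:chi}
\E e^{(1-\eps)U/2}\le\eps^{-|B|/2}e^{\delta/(2\eps)}\le e^{|B|/\eps+\delta/(2\eps)}.
\end{equation}

{\it Design {\rm(O)}.} Rescale so that $\sigma^2/n=1$. Write $Z^{(1)}=x+w$ and $c=(1-\eps)^2/2$. Put $\RSS(B)=\|Z^{(1)}_{B^c}\|^2$ and $\Gamma(I)=\|Z^{(1)}-x_I\|^2$. Then $(1-\eps)\{\Gamma(B\cap S)-\RSS(B)\}$ is a variable $U$ as above, with $\delta\le d$. Since $L$ is a code,
\[
M_1=\max_B\big[c\{\Gamma(B\cap S)-\RSS(B)\}-L(B)-|B|/\eps\big]
\]
satisfies $\E e^{M_1}\le e^{d/\eps}$. Comparing $\hat S$ with $A$, and using $\RSS(A)\le\Gamma(A)$, we get
\[
c\{\Gamma(\hat I)-\Gamma(A)\}+|\hat S|/\eps\le L(A)+2d/\eps+M_1 .
\]
We have $\Gamma(I)-\Gamma(A)=D_I-D_A-2w\cdot(x_I-x_A)$ and $\|x_I-x_A\|^2\le D_I+D_A$. By the Gaussian moment generating function,
\[
M_2=c\max_{I\subseteq S}\{2w\cdot(x_I-x_A)-\eps(D_I+D_A)\}
\]
satisfies $\E e^{\eps M_2}\le2^d$. Thus $\E M_1$ and $\E M_2$ are at most $d/\eps$, and
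\[
\E\{c(1-\eps)D_{\hat I}+|\hat S|/\eps\}\le c(1+\eps)D_A+L(A)+4d/\eps .
\]
The risk of $\hat\beta_L$ at $x$ is $\E(D_{\hat S}+|\hat S|/\eps)$, and the result follows.

{\it Design {\rm(G)}.} Take $\sigma=1$. Regularity implies $\eps^2n\ge1$. Put $N=n-q$ and $n_0=(1-3\eps)n$. Let $X,Y$ denote the $N$ rows used for selection, and put $\Gamma(I)=\|Y-Xx_I\|^2$.

Fix $B$ with $|B|\le\eps^2n$, and condition on the columns in $B$. Then
\[
\RSS(B)=(1+D_B)V,\qquad \Gamma(B\cap S)-\RSS(B)=(1+D_B)U .
\]
Here $U$ is as above with $\delta\le\|Xx_{B\setminus S}\|^2$, and $V$ is an independent central $\chi^2$ variable with $h=N-|B|$ degrees of freedom. Shifting the variable of integration shows that, for $u\ge0$,
\[
\E(1+u/V)^{(h-2)/2}=e^{u/2}\PP(V>u)\le e^{u/2}.
\]
Also $n_0\le(1-\eps)(h-2)$. By Jensen's inequality, (\ref{eq:chi}), and $\|x_{S^c}\|^2\le d/n\le\eps^2$,
\[
\E\Big(\frac{\Gamma(B\cap S)}{\RSS(B)}\Big)^{n_0/2}\le e^{|B|/\eps}\Big(1-\frac{\|x_{S^c}\|^2}\eps\Big)^{-N/2}\le e^{|B|/\eps+d/\eps}.
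\]
Therefore
\[
M_1=\max_{|B|\le\eps^2n}\Big[\frac{n_0}2\log\frac{\Gamma(B\cap S)}{\RSS(B)}-L(B)-\frac{|B|}\eps\Big]
\]
satisfies $\E e^{M_1}\le e^{d/\eps}$. Comparing $\hat S$ with $A$ gives
\begin{equation}\label{eq:basic}
\frac{n_0}2\log\frac{\Gamma(\hat I)}{\Gamma(A)}+\frac{|\hat S|}\eps\le L(A)+\frac{2d}\eps+M_1 .
\end{equation}

Next let $\zeta,\tilde\zeta$ be jointly Gaussian standard vectors in $\real^N$ with cross-covariance $\sqrt{1-a}\,I_N$. The moments of the noncentral $\chi^2$ law give
\[
\E[\|\tilde\zeta\|^{2q}\mid\zeta]=\sum_{i=0}^q\binom qi\{(1-a)\|\zeta\|^2\}^{q-i}a^i\prod_{l=1}^i(N+2q-2l).
\]
Since $\E\|\zeta\|^{-2i}=\prod_{l=1}^i(N-2l)^{-1}$ and $2q/(N-2q)\le3\eps$,
\[
\E\Big(\frac{\|\tilde\zeta\|^2}{\|\zeta\|^2}\Big)^q\le\Big(1-a+\frac{aN}{N-2q}\Big)^q\le e^{3\eps qa}.
\]
Put $\ell_I=\log(1+D_I)$. The vectors $e^{-\ell_I/2}(Y-Xx_I)$ and $e^{-\ell_A/2}(Y-Xx_A)$ form such a pair. Their correlation is at least $e^{-(\ell_I+\ell_A)/2}$, so $a\le\ell_I+\ell_A$. It follows that
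\[
M_2=\max_{I\subseteq S}\Big[(1-3\eps)\ell_I-(1+3\eps)\ell_A-\log\frac{\Gamma(I)}{\Gamma(A)}\Big]
\]
satisfies $\E e^{qM_2}\le2^d$.

By the inverse Wishart mean, the refitted estimator has
\[
1+\E[\|\hat\beta_L-x\|^2\mid\hat S]=(1+D_{\hat S})\Big(1+\frac{|\hat S|}{q-|\hat S|-1}\Big)\le\exp\Big(\ell_{\hat I}+\frac{2|\hat S|}{\eps n}\Big).
\]
By (\ref{eq:basic}), the exponent is at most
\[
\frac1{1-3\eps}\Big[(1+3\eps)\ell_A+\frac2{n_0}\Big(L(A)+\frac{2d}\eps+M_1\Big)+M_2\Big].
\]
We take expectations by H\"older's inequality, which applies because $2/n_0+1/q\le1-3\eps$. This yields
\[
J(\E\|\hat\beta_L-x\|^2)\le\frac{1+3\eps}{1-3\eps}J(D_A)+\frac{L(A)+4d/\eps}{(1-3\eps)^2}.\qquad\Box
\]

\subsection{Proofs of the corollaries and counts}

Corollary \ref{cor:complete} is immediate. For Corollary \ref{cor:solid}, take suprema over $\Theta$ in the two theorems and let $\eps\to0$ slowly.

For Corollary \ref{cor:family}, it suffices to show that $H\le R(\Theta_\cF)\le H+2s$. Every code has $L(S)\ge H$ for some $S\in\cF$, and large constant vectors on $S$ give the first inequality. For the second, use the uniform code on the at most $2^s|\cF|$ subsets of members of $\cF$, with $A=S(\beta)$.

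For (\ref{eq:nested}), choose at each level $k_t$ of the children of the taxa already chosen, and finally take a subset of the chosen OTUs. This shows that $|\cF_k|\le2^s\prod_t\binom{b_tk_{t-1}}{k_t}$. Conversely, give each chosen taxon the floor or ceiling of $k_t/k_{t-1}$ children. Since $\binom bc\ge(b/c)^c$, this produces at least $\prod_t\{b_tk_{t-1}/(2k_t)\}^{k_t}$ distinct sets.

For (\ref{eq:crossed}), we have $|\cF_k|\le\binom mh^2(eh^2/s)^s$. Conversely, choose an $h\times h$ block, a perfect matching in it, and $s-h$ further cells of the block. Each set arises at most $2^s$ times, and $h!\binom{h^2-h}{s-h}\ge e^{-h}(h^2/s)^s$. $\Box$

\subsection{Proof of Theorem \ref{thm:corr}}

Take $\sigma=1$.

{\it Upper bound.} We use a continuous time version of the progressive mixture \cite{yangbarron}. Let $f=X\beta$. Split $Y$ as in (\ref{eq:split}), with any $\eta\in(0,1)$ in place of $\eps$. Let $f_S$ be the projection of $Y^{(2)}$ on the columns in $S$, and condition on $Y^{(2)}$. Using an independent Brownian bridge, generate from $Y^{(1)}$ a Brownian motion $W_t$ with drift $f$ on $[0,t_0]$, where $t_0=1-\eta$ and $W_{t_0}=t_0Y^{(1)}$. Let
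\[
G_t=e^{-H}\sum_{S\in\cF}\exp(f_S\cdot W_t-t\|f_S\|^2/2),
\]
and let $\bar f_t$ be the average of the $f_S$ with weights proportional to the summands. Then $dG_t=G_t\bar f_t\cdot dW_t$. By It\^o's formula, for every $S\in\cF$,
\[
\frac12\int_0^{t_0}(\|f\|^2-\E\|\bar f_t-f\|^2)\,dt=\E\log G_{t_0}\ge-H+\frac{t_0}2(\|f\|^2-\|f_S-f\|^2).
\]
So $t_0^{-1}\int_0^{t_0}\bar f_t\,dt$, which lies in the range of $X$, has conditional squared error at most $\|f_S-f\|^2+2H/t_0$. Take $S\supseteq\supp\beta$ and average over $Y^{(2)}$ to get $s/\eta+2H/(1-\eta)$. The minimum over $\eta$ is $(\sqrt s+\sqrt{2H})^2$.

{\it Lower bound.} Rescale $X$ so that the denominator of $\kappa_m$ is $1$, and let $\delta=s/m$. Let $\hat f$ be an estimator with $\E_x\|\hat f-Xx\|^2\le\mathcal R<\infty$ on $\Theta_\cF$. Let $\mathcal L$ index $m$ largest entries of $u=X^\top\hat f$ in absolute value, and put $p_j(x)=\PP_x(j\in\mathcal L)$. These functions are continuous in $x$.

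We have $\|u_{\mathcal L}\|^2\le\kappa_m\|\hat f\|^2$, and so $u_j^2\le\kappa_m\|\hat f\|^2/m$ for $j\notin\mathcal L$. For $x\in\Theta_\cF$, it follows that
\[
Xx\cdot\hat f\le\sqrt{\kappa_m}\,\|\hat f\|\,(\|x_{\mathcal L}\|+\sqrt\delta\|x\|).
\]
Expanding the square and minimizing over $\|\hat f\|$ gives
\[
\|\hat f-Xx\|^2\ge\|Xx\|^2-2\kappa_m(\|x_{\mathcal L}\|^2+\delta\|x\|^2).
\]
If $p_j(x)\le\delta$ whenever $x_j\ne0$, then taking expectations and using $\|x\|\le\|Xx\|$ gives
\begin{equation}\label{eq:energy}
\|Xx\|^2\le\mathcal R/(1-4\kappa_m\delta).
\end{equation}

Fix $S\in\cF$, and take $a>0$ with $a^2$ larger than the right side of (\ref{eq:energy}). Map $[0,a]^S$ to itself by replacing each $x_j$ by the point of $[0,a]$ nearest to $x_j+\delta-p_j(x)$. By Brouwer's theorem there is a fixed point $x$. At this point, $x_j>0$ implies $p_j(x)\le\delta$, and $x_j<a$ implies $p_j(x)\ge\delta$. So (\ref{eq:energy}) holds, and it forces every $x_j<a$. Hence $p_j(x)\ge\delta$ for all $j\in S$.

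We turn this into a code by reverse hypercontractivity, which was used for converses in information theory in \cite{liu}. Borell's inequality \cite{borell} implies that, for independent standard Gaussian vectors $g,\tilde g$ and measurable $\varphi$ with values in $[0,1]$,
\[
\E\log\E[\varphi(\sqrt{1-\eps}\,g+\sqrt\eps\,\tilde g)\mid g]\ge\eps^{-1}\log\E\varphi(g).
\]
Let $h_j(y)$ be the probability that $j\in\mathcal L$ when the response is $y+\sqrt\eps\,\tilde g$. Let $Q_x=N(Xx,(1-\eps)I_n)$. At the fixed point, Borell's inequality gives $\E_{Q_x}\log h_j\ge\eps^{-1}\log\delta$ for all $j\in S$. Define
\[
e^{-L(S)}=e^{-s}\,\E_{Q_0}\prod_{j\in S}(\delta h_j).
\]
Since $\sum_jh_j=m$, we have $\prod_j(1+\delta h_j)\le e^s$, so $L$ is a code. Changing measure to $Q_x$ and using Jensen's inequality,
\[
L(S)\le s+\frac{\|Xx\|^2}{2(1-\eps)}+s\Big(1+\frac1\eps\Big)\log\frac1\delta\le\frac{\mathcal R}{2(1-\eps)(1-4\kappa_m\delta)}+\frac{3s}\eps\log\frac ms .
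\]
Some $S\in\cF$ has $L(S)\ge H$, which proves the bound.

For the asymptotic claim, let $\eps\to0$ slowly. For the last claim, take $m=\lceil\kappa H\rceil$. Then $\kappa_ms/m\le s/H\to0$ and $s\log(m/s)=o(H)$. Since $H\le s\log(ep/s)$, eventually $m\le p$. $\Box$

\subsection{Proof of Theorem \ref{thm:logit}}

{\it Lower bound.} Let $\mu$ be uniform on the members of $\cF$ of the most frequent size $k$. Their number is $e^{H_0}$, with $H_0\ge H-s$. Choose $\rho\le\rho_0$ so that
\[
n\iota(\rho)=(1-3\eps)\{H_0\wedge n\iota(\rho_0)\}.
\]
Apply Lemma \ref{lem:chain} with $K=1$, and put $x^S_j=\{\rho c_j/c(S)\}^{1/2}$ for $j\in S$. Since $c(S)\ge H_0$,
\[
\|x^S\|^2=\rho,\qquad\|x^S_B\|^2/\rho\le\{F(B)+\Delta(S)\}/H_0,\qquad\E_\mu\Delta\le2k .
\]

The mutual information between $Y_1$ and the covariates in $B$ is a nondecreasing function $\psi(v)$ of $v=\|x^S_B\|^2$. We claim that $\psi(v)\le v\iota(\rho)/\rho$. Write the linear predictor as a sum of independent $N(0,\rho/N)$ variables $W_1,\dots,W_N$. Then $\psi(i\rho/N)-\psi((i-1)\rho/N)$ is the mutual information between $W_i$ and $(Y_1,W_1,\dots,W_{i-1})$. By exchangeability this is nondecreasing in $i$. The claim follows for rational $v/\rho$, and by monotonicity for all $v$.

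Under $Q$, let the $Y_i$ be fair coins independent of $X$. Then $\Lambda_{S,B}$ is a product of $n$ independent likelihood ratios, each at most $2$. Comparing second derivatives shows that, for $0\le u\le2$,
\[
u^{1+\eps}-1-(1+\eps)(u-1)\le\eps(1+\eps)^2(u\log u-u+1).
\]
Hence $\log\E_S\Lambda_{S,B}^\eps\le\eps(1+\eps)^2n\psi(\|x^S_B\|^2)$. As $(1+\eps)^2(1-3\eps)\le1-\eps$, condition (\ref{eq:renyi}) holds. Let $x$ be the true parameter and $\tilde x$ a posterior draw. Lemma \ref{lem:overlap} gives $\E(x\cdot\tilde x)/\rho\le4k/(\eps^2H_0)$.

Let $X_0$ be a new covariate vector and $\bar\pi$ the posterior mean of $\pi(X_0\cdot x)$. The Bayes risk equals $\iota(\rho)$ minus the expected relative entropy of a Bernoulli$(\bar\pi)$ law from a fair coin. That relative entropy is at most $(2\bar\pi-1)^2$. With $\gamma=2\pi-1$,
\[
\E(2\bar\pi-1)^2=\E\{\gamma(X_0\cdot x)\gamma(X_0\cdot\tilde x)\}\le\frac{\E(x\cdot\tilde x)}\rho\,\E\gamma(X_0\cdot x)^2 .
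\]
The inequality follows from the Hermite expansion, because $\gamma$ is odd and $0\le x\cdot\tilde x\le\rho$. By Pinsker's inequality, $\E\gamma(X_0\cdot x)^2\le2\iota(\rho)$. The Bayes risk is thus at least $\iota(\rho)\{1-8k/(\eps^2H_0)\}$. Let $\eps\to0$ slowly.

{\it Upper bound.} The constant prediction $1/2$ has risk at most $\iota(\rho_0)$. For the other term, run projected stochastic gradient descent on $q=\lceil\eps n\rceil$ rows, separately for each $S\in\cF$, starting from zero. On the ball $\|\beta\|^2\le\rho_0$, the expected logistic loss is strongly convex with a modulus $c>0$ depending only on $\rho_0$. The stochastic gradients have second moment at most $s$. With steps $1/(ct)$, the mean squared error for $S\supseteq\supp\beta$ is at most $\max(s/c^2,\rho_0)/q$, by \cite[Section 2.1]{nemirovski}. The excess loss is at most one eighth of this.

Now apply the progressive mixture \cite{yangbarron} to these $e^H$ fitted rules on the other $n-q$ rows. That is, average the successive Bayes predictions under the uniform prior. By the chain rule for relative entropy, its risk exceeds that of the best fitted rule by at most $H/(n-q+1)$. The total is at most $H/\{(1-\eps)n\}+O(s/(\eps n))$. Let $\eps\to0$ slowly. $\Box$

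\end{document}
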